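# A sharp threshold for the boundary stabilization of linear hyperbolic balance laws with rapidly varying Gaussian source terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which rapidly varying Gaussian source terms a boundary feedback can stabilize. The dynamics are one-dimensional linear hyperbolic balance laws with deterministic, nonvanishing speeds that are constant or satisfy a nonresonance condition. The source is driven by stationary Gaussian fields with integrable covariance, Hölder paths, amplitude $\sigma$ and correlation length $\ell$. If $\ell\to0$ and $\sigma^2\ell\log(1/\ell)\to\beta<\infty$, then for every static feedback the exact growth rate of the closed loop converges in probability to the value of a deterministic optimization problem. Above a critical value of $\beta$, stable time-invariant linear controllers with a fixed gain bound fail with probability tending to one, unless they depend on the realization and their order grows like a power of $1/\ell$. For a viscoplastic model with centered source we compute the threshold explicitly. It admits amplitudes of order $(\ell\log(1/\ell))^{-1/2}$, whereas diagonal Lyapunov functions certify only bounded ones.

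## 1 Introduction

The standard tool for the boundary stabilization of hyperbolic balance laws is a weighted $L^2$-norm, which decays under *dissipative boundary conditions* [2, 3]. It requires the destabilizing part of the source term to be small [4]. Some restriction is unavoidable, since there are systems with constant coefficients that no proportional feedback stabilizes [2, 5, 6]. Backstepping handles large source terms, provided that they are known [7].

Often only the statistics of the source are known. Bambach, Gerster, Herty and Imran [1] model it by a Gaussian random field. They truncate its Karhunen–Loève expansion, apply a stochastic Galerkin method and obtain a sufficient Lyapunov condition for the truncated system. Later work treats schemes with random initial and boundary data [8], a numerical search for stabilizing gains [9], and randomly switching parameters near nominal values [10].

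These results leave open how large a random source may be before the feedback actually fails. We answer this question for short correlation lengths, without any truncation. The relevant quantity is $\sigma^2\ell\log(1/\ell)$. When it stays bounded, the noise is negligible at any given frequency. There are, however, about $1/\ell$ almost independent frequencies, and a few of them see a coherent coupling of order one. We show that these couplings fill out the image of a ball in $L^2$. The worst element of this ball, together with the mean system, determines the decay rate.

The closest results known to us come from spectral theory. Drouot [11] locates resonances of rapidly oscillating random Schrödinger potentials of bounded amplitude. Cuenin and Merz [12] prove eigenvalue bounds for random complex potentials, with logarithmic losses. Kazakopoulos and Moustakas [13] compute the eigenvalue density of the Zakharov–Shabat operator with white noise. Diffusion approximations [14] describe transfer matrices at finitely many frequencies when $\sigma^2\ell$ is of order one. A stability threshold requires control of all frequencies at once, with matching constants.

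Several ideas are borrowed. The logarithm is the one in the Salem–Zygmund theorem [15]. The ball is the one in Strassen's law [16], and the convexity argument that shows it is filled is familiar from proofs of such laws [17]. The angle variable in Section 6 is classical, and the deterministic threshold $\pi/2$ appears in [4, 18].

Section 2 introduces the random system and a family of deterministic problems. Section 3 shows that this family describes the random transfer matrices at all frequencies. The limit of the growth rate is derived in Section 4, and Section 5 treats dynamic controllers. Section 6 applies the results to the viscoplastic model of [1].

## 2 Boundary value problems with Gaussian source terms

### 2.1 The random model

We consider $N$ Riemann invariants on $[0,L]$ that satisfy
$$
\partial_tR+\Lambda(x)\partial_xR=-C_\ell(x)R,\qquad R_{\rm in}=BR_{\rm out},\tag{1}
$$
$$
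C_\ell(x)=C_0(x)+\sigma\sum_{r=1}^m g_r(x/\ell)\,C_r(x).
$$
The matrices $\Lambda,C_0,\dots,C_m$ are real, deterministic and Lipschitz continuous. The matrix $\Lambda$ is diagonal and everywhere invertible. With the projections $P_\pm$ onto the components of positive and negative speed,
$$
R_{\rm in}=P_+R(0)+P_-R(L),\qquad R_{\rm out}=P_+R(L)+P_-R(0).
$$
The feedback $B\in\mathbb R^{N\times N}$ is arbitrary, so networks are included. We define the diagonal matrices
$$
\Theta(x)=\int_0^x\Lambda^{-1}-\frac12\int_0^L\Lambda^{-1},\qquad T=\int_0^L|\Lambda|^{-1},
$$
where the absolute value is taken entrywise. The following assumptions hold throughout.

**(A1)** The $g_r$ are independent, centered, stationary Gaussian fields on $\mathbb R$. Their covariances $\rho_r$ are integrable, and their paths are locally $\alpha$-Hölder for some $\alpha\in(0,1]$.

**(A2)** Among the differences $\Theta_i-\Theta_j$ there are functions $\theta_1,\dots,\theta_d$ with $\theta_p'>0$ on $[0,L]$ and $\theta_p'\ne\theta_q'$ almost everywhere for $p\neq q$. Whenever the $(i,j)$ entry of one of $C_0,\dots,C_m$ is not identically zero, $\Theta_i-\Theta_j\in\{0,\pm\theta_1,\dots,\pm\theta_d\}$.

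**(A3)** As $\ell\to0$, the amplitude $\sigma=\sigma(\ell)>0$ satisfies $\sigma^2\ell\log(1/\ell)\to\beta\in[0,\infty)$.

Assumption (A1) covers all Matérn kernels and the Gaussian kernel. Assumption (A2) holds for all systems with constant speeds and for all $2\times2$ systems with speeds of opposite signs. The spectral densities $f_r(k)=\int\rho_r(y)e^{iky}\,dy$ are nonnegative, continuous and vanish at infinity.

We abbreviate
$$
n=\log(1/\ell),\qquad \varepsilon=\sigma^2\ell,
$$
so that $\varepsilon n\to\beta$. A statement holds *with high probability* if it holds on events whose probability tends to one as $\ell\to0$. Constants $c$ do not depend on $\ell$.

Let $\gamma_\ell$ be the growth bound of (1) in $L^2$, that is, the infimum of all $a$ for which the solution operator has norm $O(e^{at})$. Let $\bar\gamma$ be the supremum of the real parts of the eigenvalues of the **mean system**, in which $C_\ell$ is replaced by $C_0$. We set $\sup\emptyset=-\infty$.

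### 2.2 Effective deterministic problems

Put $\theta_0=0$ and $\theta_{-p}=-\theta_p$. Let $C_r^p$ consist of the entries of $C_r$ with $\Theta_i-\Theta_j=\theta_p$. For a frequency $\omega\in\mathbb R$ we define
$$
C_{r,\omega}=e^{i\omega\Theta}C_re^{-i\omega\Theta}=\sum_{p=-d}^de^{i\omega\theta_p}C_r^p,\qquad
G_\omega=\sigma\sum_{r=1}^mg_r(\cdot/\ell)\,C_{r,\omega},\qquad U_\omega=e^{-i\omega T/2},
$$
and we put $C_{0,\infty}=C_0^0$. For a complex matrix function $Q\in L^2$ and $\omega\in\mathbb R\cup\{\infty\}$, the **transfer matrix** $\Phi_\omega[Q](x;z)$ solves
$$
\Lambda\Phi'=-(z+C_{0,\omega}+Q)\Phi,\qquad\Phi(0)=I.
$$
If $x$ is omitted, then $x=L$. Finally, let
$$
\mathcal D(B,\Phi)=\det\big[P_++P_-\Phi-B(P_-+P_+\Phi)\big].
$$
The substitution $R=e^{(z+i\omega)t}e^{-i\omega\Theta(x)}\psi(x)$ turns the boundary condition into $\psi_{\rm in}=U_\omega BU_\omega\psi_{\rm out}$. Hence $z+i\omega$ is an eigenvalue of (1) if and only if
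$$
\mathcal D\big(U_\omega BU_\omega,\Phi_\omega[G_\omega](z)\big)=0.\tag{2}
$$

For $k\in\mathbb R$ and $h=(h_{rp})\in L^2((0,L);\mathbb C^{md})$ we introduce the **effective source**
$$
Q_{k,h}=\sum_{r=1}^m\sum_{p=1}^d\sqrt{f_r(k\theta_p')}\,\big(h_{rp}C_r^p+\overline{h_{rp}}\,C_r^{-p}\big).
$$
With the closure $\mathbb U$ of $\{U_\omega:\omega\in\mathbb R\}$, define
$$
\Gamma_B(\beta)=\sup\Big\{\operatorname{Re}z\ :\ \mathcal D\big(UBU,\Phi_\infty[Q_{k,h}](z)\big)=0\ \text{ for some }U\in\mathbb U,\ k\in\mathbb R,\ \|h\|_{L^2}^2\le\beta\Big\}.\tag{3}
$$
This is the worst spectral abscissa among the deterministic systems with source $C_0^0+Q_{k,h}$ and boundary matrix $UBU$. The set of sources in (3) is weakly compact in $L^2$, because the $f_r$ are continuous and vanish at infinity.

**Lemma 1.** *Let $Q$ range over a bounded subset of $L^2$.*

1. *Locally uniformly in $z$, the map $Q\mapsto\Phi_\infty[Q]$ is weakly continuous, and $\Phi_\omega[Q]\to\Phi_\infty[Q]$ uniformly in $Q$ as $|\omega|\to\infty$.*
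2. *For every $b$ there is $a_1$ such that $\mathcal D(B',\Phi_\omega[Q](z))\ne0$ for $\operatorname{Re}z\ge a_1$, all $\omega$ and all complex matrices with $|B'|\le b$.*

*Proof.* The transfer matrices are bounded in $H^1$. By the Arzelà–Ascoli theorem, weak convergence of the coefficients therefore implies uniform convergence of the solutions. Since $C_{0,\omega}\rightharpoonup C_0^0$, the first claim follows by passing to subsequences.

For the second, let $\psi$ be a vector solution and integrate each equation from its inflow end. If $d_i(x)$ is the distance to this end, the Cauchy–Schwarz inequality gives
$$
|\psi_i(x)|\le e^{-\operatorname{Re}z\,d_i(x)/c}|\psi_{\rm in}|+c(\operatorname{Re}z)^{-1/2}\|\psi\|_\infty .
$$
As $\operatorname{Re}z\to\infty$ we get $\|\psi\|_\infty\le c|\psi_{\rm in}|$ and $|\psi_{\rm out}|\le o(1)|\psi_{\rm in}|$. Thus $\psi_{\rm in}=B'\psi_{\rm out}$ forces $\psi=0$. ∎

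## 3 Transfer matrices at all frequencies

### 3.1 Moment estimates

Gronwall's inequality gives only bounds of size $e^{c\sigma}$. We replace it by a comparison with scalar Gaussian variables.

Divide $[0,L]$ into $J$ equal intervals $I_j$ with left endpoints $x_j$. Let $M_r(x)$ be deterministic complex matrices with $|M_r|\le b$. Let $V_j=\sum_{\kappa\ge0}V_j^{(\kappa)}$ be the series of iterated integrals for the propagator over $I_j$ of
$$
V'=\sigma\sum_rg_r(x/\ell)M_r(x)V.
$$
We write $|\cdot|_F$ for the Frobenius norm, $\nu=\lceil n\rceil$, and $\|\cdot\|_{2\nu}$ for the norm of $L^{2\nu}(\mathbb P)$.

**Lemma 2.** *There are constants $c,c_b$, independent of $J$, such that for $\ell\le\ell_0(J)$*
$$
\Big\|\Big(\sum_j|V_j^{(1)}|_F^2\Big)^{1/2}\Big\|_{2\nu}\le\frac{cb}{\sqrt J},\qquad
\Big\|\Big(\sum_j|V_j-I-V_j^{(1)}|_F^2\Big)^{1/2}\Big\|_{2\nu}\le\frac{c_b}J,\qquad
\big\||V_j|_F\big\|_{2\nu}\le c_b .
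$$

*Proof.* Put
$$
w_{jj'}=b^2\sigma^2\sum_r\int_{I_j}\int_{I_{j'}}\Big|\rho_r\Big(\frac{x-y}\ell\Big)\Big|\,dy\,dx.
$$
Then $w_{jj}\le cb^2\varepsilon/J$, and $w_{jj'}=b^2o(\varepsilon)$ for $j\ne j'$. Let $\mathcal N=(\mathcal N_0,\dots,\mathcal N_J)$ be a standard Gaussian vector and
$$
W_j=(cb^2\varepsilon/J)^{1/2}\big(\mathcal N_j+J^{-1/2}\mathcal N_0\big).
$$
For small $\ell$ we have $w_{jj'}\le\mathbb E[W_jW_{j'}]$ for all $j,j'$.

For a set $\mathcal K\subset\mathbb N_0$ and $F(t)=\sum_{\kappa\in\mathcal K}t^\kappa/\kappa!$ we claim
$$
\mathbb E\Big(\sum_j\Big|\sum_{\kappa\in\mathcal K}V_j^{(\kappa)}\Big|_F^2\Big)^\nu\le N^\nu\,\mathbb E\Big(\sum_jF(W_j)^2\Big)^\nu.\tag{4}
$$
Expand the left side. This is justified because the suprema of the fields have all exponential moments. Each term is an integral, over a product of simplices, of a product of field values times a deterministic coefficient. The coefficient is at most $N^\nu$ times one factor $b\sigma$ for each field value.

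Apply Wick's formula, replace $\rho_r$ by $|\rho_r|$ and sum over the indices $r$. The resulting sum over pairings is symmetric in the integration variables. Each simplex of dimension $\kappa$ may therefore be replaced by the full cube with weight $1/\kappa!$. Each pair then contributes a factor $w_{jj'}$. Wick's formula for $W$ gives (4).

We have $|W|\le t|\mathcal N|$ with $t^2=2cb^2\varepsilon/J$. For $\nu\ge J$, Gaussian concentration yields
$$
\big\||\mathcal N|\big\|_{8\nu}\le c\sqrt\nu,\qquad \big\|e^{t|\mathcal N|}\big\|_{4\nu}\le e^{t\sqrt{J+1}+2\nu t^2}.
$$
Since $\varepsilon\nu$ is bounded, the three claims follow from (4) and Hölder's inequality with $F(t)=t$, $e^t-1-t$ and $e^t$. In the second case we use $(\sum_jF(W_j)^2)^{1/2}\le|W|^2e^{|W|}$. In the third we use (4) with a single index $j$. ∎

Moments of order $n$ control suprema over polynomially many frequencies. Fix a compact set $Z\subset\mathbb C$ and let
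$$
\mathcal S=[-\ell^{-4/\alpha},\ell^{-4/\alpha}]\times Z\times[0,1].
$$
Suppose that a random vector $H(\omega,z,\tau)$ is holomorphic on the unit polydiscs around the points of $\mathcal S$, with $\||H|\|_{2\nu}\le M$ there. The submean inequality gives $\mathbb E\sup_{\mathcal S}|H|^{2\nu}\le c\ell^{-4/\alpha}M^{2\nu}$. By Markov's inequality,
$$
\mathbb P\Big(\sup_{\mathcal S}|H|>e^{2+4/\alpha}M\Big)\le c\ell^4.\tag{5}
$$

We also need crude bounds on the paths. By Fernique's theorem [19], the Hölder norm of $g_r$ on a unit interval has a finite fourth moment. Its maximum over $O(1/\ell)$ such intervals is thus at most $\ell^{-1/3}$ with high probability. Since $\sigma\le\ell^{-1/2}$, with high probability
$$
\|\sigma g_r(\cdot/\ell)\|_{C^0[0,L]}\le\ell^{-1},\qquad\|\sigma g_r(\cdot/\ell)\|_{C^\alpha[0,L]}\le\ell^{-2}.\tag{6}
$$

### 3.2 A functional limit law

The next result states that every frequency sees one of the effective sources, and that every effective source is seen by some frequency.

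**Proposition 3.** *Let $Z\subset\mathbb C$ be compact and $\delta>0$. Each of the following holds with high probability.*

1. *The matrices $\Phi_\omega[\tau G_\omega](x;z)$ and their inverses are bounded by a deterministic constant, for all $\omega\in\mathbb R$, $\tau\in[0,1]$, $x\in[0,L]$ and $z\in Z$.*
2. *For every $\omega\in\mathbb R$ there are $k$ and $h$ with $\|h\|^2\le\beta$, and with $h=0$ if $|\omega|\le n$, such that*
$$
|\Phi_\omega[\tau G_\omega](z)-\Phi_\omega[\tau Q_{k,h}](z)|\le\delta\qquad\text{for all }\tau\in[0,1],\ z\in Z.
$$
3. *Fix $k\ne0$, $0\le\vartheta<1$, and $h$ with $h=0$ or $\|h\|^2<(1-\vartheta)\beta$. Let $\Omega_\ell$ be deterministic sets of at least $\ell^{-(1-\vartheta)+o(1)}$ frequencies, with mutual distances at least $n$ and $\sup_{\Omega_\ell}|\ell\omega-k|\to0$. Then some $\omega\in\Omega_\ell$ satisfies*
$$
|\Phi_\omega[G_\omega](z)-\Phi_\infty[Q_{k,h}](z)|\le\delta\qquad\text{for all }z\in Z.
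$$

*Proof.* **Step 1: Reduction to finitely many Gaussian variables.** Define
$$
X_{rpj}(\omega)=\sigma\int_{I_j}g_r(x/\ell)e^{i\omega\theta_p}\,dx\quad(|p|\le d),\qquad
\xi^{k,h}_{rpj}=\int_{I_j}\sqrt{f_r(k\theta_p')}\,h_{rp}\,dx\quad(p\ge1),
$$
with $\xi_{r,-p,j}=\overline{\xi_{rpj}}$ and $\xi_{r0j}=0$. Write $\Phi_\omega[\tau G_\omega]=YV$ with $Y=\Phi_\omega[0]$. Then
$$
V'=\sigma\sum_{r,p}g_r(x/\ell)e^{i\omega\theta_p}M_{rp}V,\qquad M_{rp}=-\tau Y^{-1}\Lambda^{-1}C_r^pY.
$$
The $M_{rp}$ are holomorphic in $(\omega,z,\tau)$. They are bounded and Lipschitz in $x$, uniformly on the unit polydiscs around $\mathcal S$.

We apply Lemma 2 and (5) to three vectors: to $X$, to the terms of order at least two, and to the first-order terms with $M_{rp}(x)$ replaced by $M_{rp}(x)-M_{rp}(x_j)$. In the last case $b=c/J$. Let $|\cdot|_1$ denote the sum of the moduli of the entries. The Cauchy–Schwarz inequality gives, with high probability and on all of $\mathcal S$,
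$$
|X|_1\le c,\qquad\sum_j\Big|V_j-I-\sum_{r,p}X_{rpj}M_{rp}(x_j)\Big|\le cJ^{-1/2}.
$$
The same bounds hold for $\xi^{k,h}$ and the propagators of $Y^{-1}\Phi_\omega[\tau Q_{k,h}]$ if $\|h\|^2\le\beta$, because $\sum_j\|h\|_{L^1(I_j)}^2\le\beta L/J$. Ordered products satisfy
$$
\Big|\prod(I+A_j)-\prod(I+A_j')\Big|\le e^{\sum|A_j|+\sum|A_j'|}\sum|A_j-A_j'|.
$$
Hence, with high probability, on $\mathcal S$ and for all such $k,h$,
$$
|\Phi_\omega[\tau G_\omega](z)-\Phi_\omega[\tau Q_{k,h}](z)|\le c\big(J^{-1/2}+|X(\omega)-\xi^{k,h}|_1\big),\tag{7}
$$
where $c$ is independent of $J$. From now on $J$ is fixed with $cJ^{-1/2}\le\delta/2$. Lemma 2 and (5) also give $|\partial_\omega X|\le c$ for $|\omega|\le\ell^{-4/\alpha}$. It therefore suffices to estimate $X$ on grids whose mesh tends to zero.

**Step 2: Covariances.** Different indices $r$ are independent. Uniformly in real $\omega,\omega'$,
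$$
\mathbb E\big[X_{rpj}(\omega)\overline{X_{rqj'}(\omega')}\big]=\varepsilon\Big(\delta_{jj'}\int_{I_j}e^{i(\omega\theta_p-\omega'\theta_q)}f_r(\ell\omega'\theta_q')\,dx+o(1)\Big).\tag{8}
$$
To prove this, substitute $y=x-\ell v$ in the double integral. By approximation in $L^1$ we may assume $\rho_r\in C_c^1$. Outside a set of $x$ of measure $O(\ell)$, the inner integral is
$$
\delta_{jj'}\int\rho_r(v)\,e^{i\omega'(\theta_q(x)-\theta_q(x-\ell v))}\,dv.
$$
If $q=0$ or $|\omega'|\le\ell^{-3/2}$, the phase is $\ell\omega'\theta_q'(x)v+O(\ell^{1/2})$. Otherwise, integration by parts shows that both this integral and $f_r(\ell\omega'\theta_q')$ are $O(\ell^{1/2})$. This proves (8).

The integral in (8) is uniformly $o(1)$ in two cases:

- $\omega=\omega'$, $|\omega|\ge n$ and $p\ne q$;
- $\omega\ne\omega'$ belong to $\Omega_\ell$ and $p,q\neq0$.

Indeed, the amplitudes $f_r(k'\theta_q')$, $k'\in\mathbb R$, form a relatively compact subset of $C[0,L]$. For $p=q$ the phase is $(\omega-\omega')\theta_p$ with $|\omega-\omega'|\ge n$. For $p\ne q$ its derivative is $\omega(\theta_p'-\theta_q'+o(1))$. By (A2), $|\theta_p'-\theta_q'|$ is bounded below on finite unions of intervals of almost full measure. In both cases we approximate the amplitude by smooth functions and integrate by parts.

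Since $X_{r,-p,j}=\overline{X_{rpj}}$, this determines the real covariances. For $|\omega|\ge n$, the variables $X_{rpj}(\omega)$ with $p\ge1$ have, up to $o(\varepsilon)$, the covariance of independent circular complex Gaussians with variances $\varepsilon v_{rpj}(\ell\omega)$, where
$$
v_{rpj}(k)=\int_{I_j}f_r(k\theta_p')\,dx.
$$
The variables $X_{r0j}$ do not depend on $\omega$ and tend to zero in probability. We consider only $p\ge1$ in the next two steps.

We will use the chi-square tail bound. If a centered complex Gaussian vector $y$ of fixed dimension has real covariance at most $(t\varepsilon/2)I$, then for fixed $t,u>0$
$$
\mathbb P(|y|^2>u)\le\exp\Big(-(1-o(1))\frac u{t\varepsilon}\Big).\tag{9}
$$

**Step 3: Claim 2 for $|\omega|\le\ell^{-4/\alpha}$.** The arrays $\xi^{k,h}$ with $\|h\|^2\le\beta$ are exactly the componentwise products $\sqrt{v(k)}\,y$ with $|y|^2\le\beta$. One inclusion is the Cauchy–Schwarz inequality. For the other, take $h_{rp}$ proportional to $\sqrt{f_r(k\theta_p')}$ on each $I_j$.

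Let $\eta>0$. For $|\omega|\le n$, (9) gives $\mathbb P(|X(\omega)|>\eta)\le\ell^{c}$ with $c>0$. A grid of mesh $1/n$ shows that $|X|\le2\eta$ on this range with high probability.

For $k_0/\ell\le|\omega|\le\ell^{-4/\alpha}$ with $k_0$ large, the variances are a small multiple of $\varepsilon$. Then $\mathbb P(|X(\omega)|>\eta)\le\ell^{2+4/\alpha}$, and a grid of mesh $\ell$ gives the same conclusion. In both ranges we take $h=0$.

For $n\le|\omega|\le k_0/\ell$, let $y=X(\omega)/\sqrt{v(\ell\omega)+\eta}$. Its real covariance is at most $(\varepsilon/2)I$ for small $\ell$. By (9) and (A3) there is $\varsigma>0$ with
$$
\mathbb P(|y|^2>\beta+\eta)\le\ell^{1+2\varsigma}.
$$
A grid of mesh $\ell^\varsigma$ has $O(\ell^{-1-\varsigma})$ points. With high probability, $|y|^2\le\beta+\eta$ at all of them. Then $X(\omega)$ is within $O(\sqrt\eta)$ of an array $\xi^{k,h}$ with $\|h\|^2\le\beta$, on the whole range. For small $\eta$ the claim follows from (7).

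**Step 4: Claim 3.** By (7) and Lemma 1, it suffices to show that $\min_{\Omega_\ell}|X(\omega)-\xi^{k,h}|\to0$ in probability. If $\xi^{k,h}=0$, any single frequency will do. Otherwise put
$$
y^*=\xi^{k,h}/\sqrt{v(k)},\qquad y(\omega)=X(\omega)/\sqrt{v(k)}
$$
on the components with $v(k)>0$. We have $0<|y^*|^2<(1-\vartheta)\beta$. We may therefore discard frequencies until $\Omega_\ell$ has exactly $\lceil\ell^{-|y^*|^2/\beta}\rceil$ elements.

On the components with $v(k)=0$, the array $\xi^{k,h}$ vanishes and $X$ has variance $o(\varepsilon)$. By (9), these components tend to zero uniformly on $\Omega_\ell$. A union bound in (9) also gives, in probability,
$$
\max_{\Omega_\ell}|y(\omega)|^2\le|y^*|^2+o(1).
$$

The real Gaussian variables $\operatorname{Re}\langle y(\omega),y^*\rangle$ have variances $\varepsilon(|y^*|^2/2+o(1))$ and, by Step 2, uniformly vanishing correlations. By Slepian's lemma [19], the maximum of standard Gaussians with correlations at most $\eta$ stochastically dominates $\sqrt\eta\,\mathcal N_0+\sqrt{1-\eta}\max_{i\geq1}\mathcal N_i$, with independent $\mathcal N_i$. Thus, in probability,
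$$
\max_{\Omega_\ell}\operatorname{Re}\langle y(\omega),y^*\rangle\ge\Big(2\cdot\frac{n|y^*|^2}\beta\cdot\frac{\varepsilon|y^*|^2}2\Big)^{1/2}-o(1)=|y^*|^2-o(1).
$$
At the maximizing frequency, the two estimates give $|y(\omega)-y^*|^2\le o(1)$.

**Step 5: Claim 1 for $|\omega|\le\ell^{-4/\alpha}$.** Apply the third bound of Lemma 2 with $J=1$ and coefficients cut off at $x$. Then use (5) at the $O(1/\ell)$ points $x$ of a grid of mesh $\ell$. Between grid points, use (6) and Gronwall's inequality. The transposed inverse of $V$ solves an equation of the same type.

**Step 6: The frequencies $|\omega|>\ell^{-4/\alpha}$.** Let $\Phi^\flat$ be the random transfer matrix obtained by replacing every $C_r$, $0\le r\le m$, by $C_r^0$. It does not depend on $\omega$. We apply Steps 3 and 5 to this system at $\omega=0$. With high probability, $\Phi^\flat$ and its inverse are bounded, and $\Phi^\flat(L;z)$ is within $\delta/2$ of $\Phi_\infty[0](z)$.

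Write $\Phi_\omega[\tau G_\omega]=\Phi^\flat V$. Then $V'=HV$ with $H=\sum_{p\ne0}e^{i\omega\theta_p}H_p$. By (6),
$$
\|H_p\|_{C^0}\le c\ell^{-1},\qquad \|H_p\|_{C^\alpha}\le c\ell^{-2}.
$$
Take $\theta_p$ as the integration variable. The decay of Fourier integrals of Hölder functions shows that $\tilde H(x)=\int_0^xH$ satisfies $|\tilde H|\le c\ell^{-2}|\omega|^{-\alpha}\le c\ell^2$. Integration by parts gives
$$
V(x)-I=\tilde H(x)V(x)-\int_0^x\tilde HHV.
$$
Hence $\|V-I\|_\infty\le c\ell\|V\|_\infty$, so $V\to I$ uniformly. By Lemma 1, claims 1 and 2 hold on this range with $h=0$. ∎

## 4 Stability analysis

We use the Gearhart–Prüss theorem [20]. For a strongly continuous semigroup on a Hilbert space with generator $\mathcal A$, the circle of radius $e^a$ lies in the resolvent set of $e^{\mathcal A}$ if and only if $(s-\mathcal A)^{-1}$ exists and is uniformly bounded on the line $\operatorname{Re}s=a$.

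**Theorem 4.** *Assume (A1)–(A3) and let $B$ be any feedback matrix. Then*
$$
\gamma_\ell\longrightarrow\gamma:=\max\{\bar\gamma,\Gamma_B(\beta)\}\qquad\text{in probability.}
$$
*More precisely:*

1. *If $a>\gamma$, there is a constant $c$ such that, with high probability, all solutions of (1) satisfy*
$$
\|R(t)\|_{L^2}\le c\,\ell^{-1}e^{at}\|R(0)\|_{L^2}\qquad\text{for all }t\ge0.
$$
2. *If $a<\gamma$, then with high probability (1) has an eigenvalue with real part larger than $a$.*

*Proof.* **Upper bound.** Let $a>\gamma$. By compactness and Lemma 1, $|\mathcal D(UBU,\Phi_\infty[Q_{k,h}](a))|$ is bounded below for all parameters in (3). By Lemma 1 again, the same holds for $|\mathcal D(U_\omega BU_\omega,\Phi_\omega[Q_{k,h}](a))|$ if $|\omega|$ exceeds some fixed $\omega_0$. For $|\omega|\le\omega_0$ and $h=0$ it holds because $a>\bar\gamma$. Since $\tau Q_{k,h}=Q_{k,\tau h}$, Proposition 3 gives, with high probability,
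$$
\big|\mathcal D\big(U_\omega BU_\omega,\Phi_\omega[\tau G_\omega](a)\big)\big|\ge1/c\qquad\text{for all }\omega\in\mathbb R,\ \tau\in[0,1].\tag{10}
$$

Let $\mathcal A_\tau$ be the generator of (1) with $\sigma$ replaced by $\tau\sigma$. With $\Phi=\Phi_\omega[\tau G_\omega](\cdot\,;a)$, the solution of $(a+i\omega-\mathcal A_\tau)R=F$ has the form
$$
R(x)=e^{-i\omega\Theta(x)}\Phi(x)\Big(\psi_0+\int_0^x\Phi^{-1}\Lambda^{-1}e^{i\omega\Theta}F\Big).
$$
The boundary condition is a linear system for $\psi_0$ with the determinant in (10). Claim 1 of Proposition 3 therefore yields
$$
\sup_{\omega,\tau}\|(a+i\omega-\mathcal A_\tau)^{-1}\|\le c.\tag{11}
$$

For $\tau=0$ this argument is deterministic and applies to every $a'\ge a$. Hence the spectrum of $e^{\mathcal A_0}$ lies inside the circle of radius $e^a$. By (11), the spectrum of $e^{\mathcal A_\tau}$ never meets this circle. The operator $e^{\mathcal A_\tau}$ is norm continuous in $\tau$, since the perturbation is bounded. The Riesz projection for the exterior of the circle is thus continuous in $\tau$. It vanishes at $\tau=0$, so it vanishes at $\tau=1$. This proves $\gamma_\ell<a$.

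It remains to bound the constant. Put $\mathcal B=\mathcal A_1-a$. We use an equivalent norm with deterministic diagonal weights that are sufficiently large at the outflow ends. In this norm, (6) gives
$$
\frac d{dt}\|e^{t\mathcal B}R_0\|^2\le2w\|e^{t\mathcal B}R_0\|^2\qquad\text{with } w=c\ell^{-1}.\tag{12}
$$
The resolvent identity reads
$$
(i\omega-\mathcal B)^{-1}=\big(I+2w(i\omega-\mathcal B)^{-1}\big)(2w+i\omega-\mathcal B)^{-1}.
$$
Plancherel's theorem and (11) yield
$$
\int_0^\infty\|e^{t\mathcal B}R_0\|^2dt\le cw^2\int_0^\infty e^{-4wt}\|e^{t\mathcal B}R_0\|^2dt\le cw\|R_0\|^2 .
$$
Integrating (12) now gives $\|e^{t\mathcal B}R_0\|^2\le cw^2\|R_0\|^2$.

**Lower bound.** Let $a<\Gamma_B(\beta)$. For some parameters in (3), the entire function $\mathcal D(UBU,\Phi_\infty[Q_{k,h}](z))$ has a zero with $\operatorname{Re}z>a$. By Lemma 1 it does not vanish identically. By Rouché's theorem, the zero persists under small perturbations on a closed disc $Z\subset\{\operatorname{Re}z>a\}$ around it. We may therefore assume that $k\ne0$, and that $h=0$ or $\|h\|^2<\beta$.

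By almost periodicity, the set $\{\omega:|U_\omega-U|<\delta\}$ meets every interval of some fixed length. Choose one of its points in each interval
$$
[k/\ell+2jn,\ k/\ell+(2j+1)n],\qquad 0\le j\le 1/(\ell n^2).
$$
These points form a set $\Omega_\ell$ as in claim 3 of Proposition 3, with $\vartheta=0$. For small $\delta$, with high probability, (2) has a solution $z\in Z$ for some $\omega\in\Omega_\ell$.

If $a<\bar\gamma$, we apply Rouché's theorem in the same way to an eigenvalue of the mean system, using claim 2 of Proposition 3 at $\omega=0$. ∎

Taking expectations gives an estimate for the mean squared error considered in [1].

**Corollary 5.** *If $\gamma<-\mu<0$, there are events $\mathcal G_\ell$ with $\mathbb P(\mathcal G_\ell)\to1$ such that*
$$
\mathbb E\big[\mathbf 1_{\mathcal G_\ell}\|R(t)\|_{L^2}^2\big]\le c\,\ell^{-2}e^{-2\mu t}\,\mathbb E\big[\|R(0)\|_{L^2}^2\big]
$$
*for all $t\ge0$ and all random initial values, which may depend on the source.*

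Remark 2 below shows that the restriction to $\mathcal G_\ell$ is necessary in general.

## 5 Limits of stabilizability

We now ask whether another feedback can tolerate more noise than the absorbing one, $B=0$. Let
$$
\beta_*=\inf\{\beta:\Gamma_0(\beta)>0\}\in[0,\infty].
$$
Let $\mathcal H_b$ be the set of holomorphic $N\times N$ matrix functions $K$ on $\operatorname{Re}s>0$ with $|K|\le b$. It contains the transfer functions of all stable time-invariant linear controllers with gain at most $b$.

We say that $K$ **fails** if the differential equation in (1) has a nonzero solution $e^{st}R(x)$ with $\operatorname{Re}s>0$ and $R_{\rm in}=K(s)R_{\rm out}$. Such solutions are described by (2) with $B$ replaced by $K(z+i\omega)$.

The following lemma shows that a causal controller cannot remove the same instability at every frequency.

**Lemma 6.** *Let $\Phi=\Phi_\infty[Q_{k,h}]$ and suppose that $\mathcal D(0,\Phi(z_0))=0$ with $\operatorname{Re}z_0>a$. Let $K$ be bounded and holomorphic on $\operatorname{Re}z>a$. Then for some $y\in\mathbb R$ the function $\mathcal D(U_yK(z+iy)U_y,\Phi(z))$ has a zero with $\operatorname{Re}z>a$.*

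*Proof.* For $\operatorname{Re}z>a$ and $\operatorname{Re}w\ge0$ put
$$
F(z,w)=\mathcal D\big(e^{-wT/2}K(z+w)e^{-wT/2},\Phi(z)\big).
$$
This function is bounded uniformly in $w$, locally in $z$. By Lemma 1 and compactness, $|F|\ge1/c$ for all $w$ and all $z$ in a disc $Z_1$ far to the right.

Suppose that none of the functions $F(\cdot,iy)$ has a zero. By the theorems of Montel and Hurwitz, $1/F(z,iy)$ is then bounded uniformly in $y$, locally in $z$. For $w>0$ the Poisson integral
$$
H(z,w)=\frac1\pi\int_{\mathbb R}\frac{w}{w^2+y^2}\,\frac{dy}{F(z,iy)}
$$
is holomorphic in $z$ and obeys the same bounds.

For $z\in Z_1$ the function $1/F(z,\cdot)$ is bounded and holomorphic on the closed right half-plane, so $HF=1$. By the identity theorem, $HF=1$ for all $\operatorname{Re}z>a$. Hence $|F(z_0,w)|$ is bounded below for $w>0$. But $F(z_0,w)\to\mathcal D(0,\Phi(z_0))=0$ as $w\to\infty$. ∎

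**Theorem 7.** *Assume (A1)–(A3). Every matrix $B$ satisfies $\Gamma_B(\beta)\ge\Gamma_0(\beta)$. If $\beta>\beta_*$ and $b>0$ is fixed, the following statements hold.*

1. *Any deterministic family of controllers $K_\ell\in\mathcal H_b$ fails with high probability.*
2. *Let $0\le\vartheta<1-\beta_*/\beta$. With high probability, all $K\in\mathcal H_b$ whose entries are rational of degree at most $\ell^{-\vartheta}$ fail simultaneously.*

The second statement covers controllers designed with full knowledge of the realization.

*Proof.* The inequality follows from Lemma 6 with $K\equiv B$.

Choose $\vartheta'$ with $\vartheta<\vartheta'<1-\beta_*/\beta$. There are $k\ne0$ and $h$ with $\|h\|^2<(1-\vartheta')\beta$ such that $\Phi=\Phi_\infty[Q_{k,h}]$ satisfies the hypothesis of Lemma 6 with $a=0$.

The zero found in that lemma is isolated by Lemma 1, so it persists under perturbations. The set $\mathcal H_b$ is compact for locally uniform convergence and invariant under $K\mapsto U_\omega K(\cdot+i\omega)U_\omega$. A finite covering therefore gives $\delta,y_0>0$ and a compact set $Z\subset\{\operatorname{Re}z>0\}$ with the following property. For every $K\in\mathcal H_b$, every interval of length $y_0$ contains a frequency $\omega$ such that $K'\in\mathcal H_b$ fails whenever
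$$
|K'(z+i\omega)-K(z+i\omega)|\le\delta\quad\text{and}\quad|\Phi_\omega[G_\omega](z)-\Phi(z)|\le\delta\qquad\text{on }Z.\tag{13}
$$
We call these frequencies *critical* for $K$. They do not depend on the realization.

Divide $[k/\ell,\ k/\ell+1/(\ell n)]$ into $\lceil\ell^{-\vartheta'}\rceil$ equal bands. For a deterministic $K$, the middle third of each band contains $\ell^{-(1-\vartheta')+o(1)}$ critical frequencies with mutual distances at least $n$. By claim 3 of Proposition 3, with high probability one of them satisfies the second condition in (13). Taking $K'=K=K_\ell$ proves the first statement.

For the second, fix a finite $\delta/2$-net of the complex matrices of norm at most $b$. Call a band *good* if, for every matrix in the net, its middle third contains a critical frequency that satisfies the second condition in (13). Each band is good with probability tending to one. This holds uniformly, because Proposition 3 applies to any choice of one band for each $\ell$. By Markov's inequality, at least half of the bands are good with high probability.

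Let $K'\in\mathcal H_b$ have rational entries of degree at most $\ell^{-\vartheta}$. On the imaginary axis, their real and imaginary parts are constant or take each value at most $2\ell^{-\vartheta}$ times. Their total variation is thus at most $4b\ell^{-\vartheta}$. Consequently $K'(iy)$ oscillates by more than $\delta/4$ on only $O(\ell^{-\vartheta})$ bands.

On some good band, $K'(iy)$ is therefore within $3\delta/4$ of a matrix $K$ from the net. The length of the band tends to infinity. Poisson's formula gives the first condition in (13) for all $\omega$ in its middle third. Hence $K'$ fails. ∎

## 6 Viscoplastic deformations

The linearized model of [1] describes the deviations $v$ of the velocity and $S$ of the stress by
$$
\partial_tv=\partial_xS,\qquad\partial_tS=E\,\partial_xv+\chi(x)S.
$$
Here $E>0$ is the elastic modulus and $\chi$ is the linearized plastic part. We take $\chi(x)=\bar\chi+\sigma g(x/\ell)$, with a constant mean $\bar\chi$ and a field $g$ of unit variance. Let $f_*$ be the maximum of its spectral density. For example, $f_*=2$ for the exponential kernel $e^{-|y|}$ and $f_*=\sqrt{2\pi}$ for the Gaussian kernel $e^{-y^2/2}$.

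In the coordinates $R^\pm=(S/\sqrt E\mp v)/2$, the model and the feedback of [1] take the form (1) with
$$
\Lambda=\begin{pmatrix}\sqrt E&0\\0&-\sqrt E\end{pmatrix},\qquad
C_\ell=-\frac\chi2\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad
B=\begin{pmatrix}0&\kappa_0\\\kappa_1&0\end{pmatrix}.
$$

### 6.1 Derivation of the threshold

For $\mu\in\mathbb R$ define
$$
\mathcal I(\mu)=\min_\varphi\int_0^L(\varphi'+\mu\sin2\varphi)^2\,dx.
$$
The minimum is taken over all $\varphi\in H^1$ with values in $[0,\pi/2]$ and
$$
\varphi(0)=\arctan|\kappa_0|,\qquad\varphi(L)=\frac\pi2-\arctan|\kappa_1|.
$$
It is attained by weak lower semicontinuity.

**Theorem 8.** *Assume (A1) and (A3). For the viscoplastic model,*
$$
\Gamma_B(\beta)=\frac{\bar\chi}2+\sqrt E\,\sup\Big\{\mu:\ \mathcal I(\mu)\le\frac{\beta f_*}{4E}\Big\}.\tag{14}
$$
*Suppose in addition that $\bar\chi=0$ and $|\kappa_0\kappa_1|<1$, and put*
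$$
\beta_c=\frac{4E}{Lf_*}\Big(\frac\pi2-\arctan|\kappa_0|-\arctan|\kappa_1|\Big)^2 .
$$
*With high probability, the closed loop is exponentially stable if $\beta<\beta_c$, and it has an exponentially growing solution if $\beta>\beta_c$. For $\bar\chi=0$, the threshold of Theorem 7 is $\beta_*=\pi^2E/(Lf_*)$.*

*Proof.* With $\zeta=(z-\bar\chi/2)/\sqrt E$, the effective problems in (3) read
$$
(\psi^+)'=-\zeta\psi^++q\psi^-,\qquad(\psi^-)'=\zeta\psi^--\bar q\psi^+,
$$
$$
\psi^+(0)=w\kappa_0\psi^-(0),\qquad\psi^-(L)=w\kappa_1\psi^+(L).
$$
Here $|w|=1$ is arbitrary, and $q$ is any complex function with $\|q\|^2\le\beta f_*/(4E)$.

For a nonzero solution, let $\varphi\in[0,\pi/2]$ be defined by $\tan\varphi=|\psi^+|/|\psi^-|$, and let $\mu=\operatorname{Re}\zeta$. Then $\varphi$ is absolutely continuous and has the required boundary values. Almost everywhere,
$$
\big||\psi^\pm|'\pm\mu|\psi^\pm|\big|\le|q|\,|\psi^\mp|.
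$$
This gives $|\varphi'+\mu\sin2\varphi|\le|q|$, so $\mathcal I(\mu)\le\|q\|^2$.

Conversely, let $\varphi$ be a minimizer for $\mathcal I(\mu)$. Put $\zeta=\mu$ and $q=\varphi'+\mu\sin2\varphi$. The real solution with initial value $(\sin\varphi(0),\cos\varphi(0))$ has polar angle $\varphi$. It satisfies the boundary conditions with the coefficients $|\kappa_0|$ and $|\kappa_1|$. Write $\kappa_i=s_i|\kappa_i|$ with $s_i=\pm1$, and choose $w$ with $w^2=s_0s_1$. Multiplying $q$ and $\psi^+$ by $ws_0$ gives a solution of the effective problem. This proves (14).

If $|\kappa_0\kappa_1|<1$, then $D=\varphi(L)-\varphi(0)>0$ and $\mathcal I(0)=D^2/L$. For $\mu\ge0$ the mixed term in the integral equals $\mu(\cos2\varphi(0)-\cos2\varphi(L))\ge0$, so $\mathcal I(\mu)\ge D^2/L$. Moreover, $\sqrt{\mathcal I}$ is Lipschitz continuous. The supremum in (14) is therefore negative for $\beta<\beta_c$ and positive for $\beta>\beta_c$.

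For $\bar\chi=0$ the mean system has $\bar\gamma=\frac{\sqrt E}{2L}\log|\kappa_0\kappa_1|<0$, and Theorem 4 gives the claim. The value of $\beta_*$ is the case $\kappa_0=\kappa_1=0$. ∎

Rescaling space and time gives a version for long bars. For a centered source, correlation length one and $L\to\infty$, stability is lost when $\sigma^2L\log L$ crosses $4ED^2/f_*$.

### 6.2 Comparison with Lyapunov functions and truncated expansions

We assume $\bar\chi=0$ and $|\kappa_0\kappa_1|<1$ in the following remarks.

**Remark 1.** Diagonal Lyapunov functions cannot reach this threshold, even if they depend on the realization. The method of [1, 2, 4] requires positive $C^1$ weights $W=\operatorname{diag}(w_+,w_-)$ for which
$$
\mathcal M=-(W\Lambda)'+WC_\ell+C_\ell^{\rm T}W
$$
is positive semidefinite. This implies
$$
\frac{\mathcal M_{11}}{w_+}+\frac{\mathcal M_{22}}{w_-}\ge\frac{2|\mathcal M_{12}|}{\sqrt{w_+w_-}}.
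$$
With $\tan\varphi=\sqrt{w_-/w_+}$, the inequality reads
$$
2\sqrt E\,\varphi'\ge|\chi|+\chi\sin2\varphi\ge\max\{\chi,0\}.
$$
Hence $\int_0^L\max\{\chi,0\}\,dx<\pi\sqrt E$. By the ergodic theorem, this integral is $(1+o(1))\sigma L/\sqrt{2\pi}$ in probability. The method is thus confined asymptotically to $\sigma\le\pi\sqrt{2\pi E}/L$. The true threshold $\sigma\sim\sqrt{\beta_c/(\ell\log(1/\ell))}$ tends to infinity.

**Remark 2.** The exceptional event in Corollary 5 cannot be removed. Fix $\ell,\sigma>0$. If a measure on $[0,L]$ annihilates $\chi$ almost surely, its Fourier transform vanishes on an interval, so the measure is zero. The Gaussian law of $\chi$ therefore has full support in $C[0,L]$. By Theorem 8, some continuous $\chi$ produces an eigenvalue with positive real part, and this property is open. Hence the system is unstable with positive probability, and the expected squared norm of its solution operator grows exponentially.

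**Remark 3.** The covariance operator of $g(\cdot/\ell)$ has eigenvalues at most $\ell f_*$. The Karhunen–Loève truncation of $\chi$ after $M$ terms thus has mean squared $L^2$-norm at most $M\varepsilon f_*$. For fixed $M$ the truncated source tends to zero on both sides of the threshold.

## 7 Summary

We have determined the limit of the growth rate of boundary controlled linear hyperbolic balance laws with Gaussian source terms, under (A1)–(A3). It is the larger of the spectral abscissa of the mean system and the worst spectral abscissa in a deterministic family that is parametrized by an $L^2$-ball of radius $\sqrt\beta$.

The absorbing feedback minimizes the second quantity. Beyond its threshold, stable time-invariant controllers of bounded gain fail with high probability if they are deterministic or of low order. For the centered viscoplastic model, the threshold is explicit in the elastic modulus, the length, the feedback gains and the peak of the spectral density.

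The results are asymptotic in the correlation length, and no rate of convergence is proved. Random speeds, non-Gaussian fields and time-varying or nonlinear controllers are not covered.
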